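\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Vb}{\mathbb{V}}
\newcommand{\Xb}{\mathbb{X}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ef}{\mathbf{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ks}{\mathsf{K}}
\newcommand{\tq}{\mathfrak{t}_Q}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title[Exact controllability of Navier--Stokes equations with memory]{Exact controllability of 2D and 3D Navier--Stokes equations with memory by a moving control: the sharp geometric condition}
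\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the two- and three-dimensional Navier--Stokes equations with an exponential memory kernel in a smooth bounded domain with no-slip walls. The control acts in a connected region, possibly very small, which moves without jumps. We prove that the velocity and the memory are locally exactly controllable to a given $H^2$-bounded trajectory if and only if the time that the region spends over a point is bounded below almost everywhere. Under this condition, large initial states can also be steered to the trajectory if the motion is repeated fast enough, and a periodic motion yields a linear feedback with locally doubly exponential decay. The proof rests on a unique continuation theorem: a solution of the linearized or the adjoint equations which vanishes in a connected open subset of space-time vanishes in the product of its two projections. In general it need not vanish in a larger set. We show this by constructing two different solutions of the non-linear equations, driven by the same force, which coincide outside an arbitrarily small ball during a prescribed finite time.
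\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Navier--Stokes equations with memory; Oldroyd fluid; Exact controllability; Moving control; Feedback stabilization; Unique continuation.\\[2mm]
\noindent\textbf{MSC Classification (2020).} 35Q30 $\cdot$ 93B05 $\cdot$ 93D15 $\cdot$ 35B60 $\cdot$ 76A10

\section{Introduction}
The stress in a viscoelastic fluid depends on its past motion. A basic model is given by the Navier--Stokes equations (NSEs) with an exponentially fading memory, also called the Oldroyd fluid of order one. In this model the past is stored point by point, and it is neither diffused nor transported. A control confined to a fixed part of the domain therefore cannot, in general, erase it. In this article, we determine how a control region has to move in order to bring both the velocity and the memory exactly onto a prescribed flow.

\subsection{Model problem and formulation}
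Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected open set with smooth boundary $\Gamma$, let $\eta,\kappa,\lambda>0$, and let $Q\subset\Omega\times(0,T)$ be open. We consider
\begin{equation}\label{eq:NSE}
\left\{\begin{aligned}
&y_t-\eta\Delta y+(y\cdot\nabla)y+\nabla p-\kappa\Delta w=f+\chi_Qu &&\text{in }\Omega\times(0,T),\\
&w_t+\lambda w=y,\qquad \dv y=0&&\text{in }\Omega\times(0,T),\\
&y=0&&\text{on }\Gamma\times(0,T),\\
&y(0)=y_0,\qquad w(0)=w_0&&\text{in }\Omega,
\end{aligned}\right.
\end{equation}
where $f\in L^2(\Omega\times(0,T))$ is a given force and $u\in L^2(Q)$ is the control. Thus
\[
w(t)=e^{-\lambda t}w_0+\int_0^te^{-\lambda(t-s)}y(s)\,ds
\]
is the memory, and $w_0$ accounts for the motion before $t=0$. We put
\[
a:=\kappa/\eta,\qquad \nu_0:=\lambda+\kappa/\eta .
\]

Let $\Hb$ and $\Vb$ be the closures of the divergence-free test fields in $L^2(\Omega)$ and $H^1_0(\Omega)$. Let $\Pb$ be the Leray projection, $A=-\Pb\Delta$ the Stokes operator with $D(A)=H^2(\Omega)\cap\Vb$, and $B(y,z)=\Pb[(y\cdot\nabla)z]$; see \cite{Te}. The state space is $\Ef:=\Vb\times D(A)$. For an interval $I$, we set
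\[
\Xb(I):=H^1(I;\Hb)\cap L^2(I;D(A))\subset C(\overline I;\Vb).
\]
By the H\"older and Sobolev inequalities,
\begin{equation}\label{eq:bil}
\|B(y,z)\|_{L^2(I;\Hb)}+\|B(z,y)\|_{L^2(I;\Hb)}\le C\|y\|_{L^\infty(I;\Vb)}\|z\|_{L^2(I;D(A))}.
\end{equation}
A \emph{strong solution} of \eqref{eq:NSE} is one with $(y_0,w_0)\in\Ef$ and $y\in\Xb(0,T)$. A \emph{trajectory} is a strong solution $(\bar y,\bar w)$ with $u=0$ and $\bar y\in L^\infty(0,T;D(A))$. Every steady state $y_\infty\in D(A)$ gives the trajectory $(y_\infty,y_\infty/\lambda)$.

The system is \emph{locally exactly controllable} to $(\bar y,\bar w)$ if, for every $(y_0,w_0)$ in a neighbourhood of $(\bar y(0),\bar w(0))$ in $\Ef$, some $u\in L^2(Q)$ produces a strong solution with
\[
y(T)=\bar y(T)\quad\text{and}\quad w(T)=\bar w(T).
\]
The fluid then stays on the trajectory when the control is switched off.

We call the open set $Q$ a \emph{moving control region} if its sections $\Oc(t)=\{x:(x,t)\in Q\}$, $0<t<T$, are non-empty and connected. Since $Q$ is open, the region cannot jump. No other regularity of the motion is assumed. We say that $Q$ \emph{sweeps} $\Omega$ if
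\begin{equation}\label{eq:S}
\essinf_{x\in\Omega}\tq(x)>0,\qquad\text{where }\ \tq(x):=\int_0^T\chi_Q(x,t)\,dt .
\end{equation}
For instance, let $\Omega$ be convex and $\Oc(t)=\{x\in\Omega:|x-x(t)|<r\}$, where $x(\cdot)$ is a continuous path in $\overline\Omega$ which comes within $r/2$ of every point. Then $Q$ is a moving control region which sweeps $\Omega$, however small $r$ is.

\subsection{Literature survey and motivations}
Without memory, the NSEs are locally exactly controllable to trajectories from any fixed open set; see Imanuvilov \cite{Im} and Fern\'andez-Cara, Guerrero, Imanuvilov and Puel \cite{FGIP}. For the system \eqref{eq:NSE} linearized at rest, approximate controllability from a fixed set is proved in \cite{DF}. Null controllability fails, as shown in \cite{FMS,MMR} after the work \cite{GI} on the heat equation. Space-dependent kernels are treated in \cite{SV}.

Our starting point is the article of Akram, Bag and Mohan \cite{ABM}, which builds on \cite{AM}. With a fixed control region, they stabilize \eqref{eq:NSE} locally at any rate below $\lambda$ around a small steady state, and at any rate below $\nu_0$ around zero. The number $-\nu_0$ appears there as an accumulation point of the eigenvalues of the principal operator. For scalar linear equations with time-dependent coefficients, feedback stabilization is studied in \cite{KMR}. It is natural to ask what a control must do to pass the rate $\nu_0$, and whether this is possible around large or non-stationary flows, for which no eigenfunction expansion is available.

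Moving controls were used against such accumulation points by Martin, Rosier and Rouchon \cite{MRR} and by Chaves-Silva, Rosier and Zuazua \cite{CRZ}. They were applied to heat equations with memory in \cite{CZZ} and to a non-linear one-dimensional model in \cite{KS}. The Carleman weights of \cite{CRZ,CZZ} follow the control. This requires a region which is carried by a smooth flow and which cuts the domain in two while crossing it, so a small moving ball is excluded when $d\ge2$. Condition \eqref{eq:S} was identified by Wang, Zhang and Zuazua \cite{WZZ} as the sharp one for the linear heat equation with an analytic convolution kernel. Their method uses a decomposition of the flow, for coefficients which are constant in space and time. A covering condition for linear parabolic equations whose kernel is a sum of exponentials is considered in \cite{JG}. These works concern scalar equations. We do not know of a published result on exact controllability of \eqref{eq:NSE} with a moving control.

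\subsection{Contributions, Methodology, and Novelty}
Let $Q$ be a moving control region, and let $(\bar y,\bar w)$ be a trajectory of any size. We obtain the following results.
\begin{enumerate}
\item The system \eqref{eq:NSE} is locally exactly controllable to $(\bar y,\bar w)$ \emph{if and only if} $Q$ sweeps $\Omega$. For a steady state, this equivalence holds for every open set $Q$ (Theorem \ref{th:main}).
\item If $Q$ sweeps $\Omega$, then every initial state in $\Ef$ can be steered exactly to the trajectory, provided that the motion is first repeated at a high enough speed, which depends on the state (Theorem \ref{th:large}).
\item For a periodic motion and a trajectory bounded in $H^2$ for all $t>0$, there is a dichotomy. Either a linear feedback gives doubly exponential decay of all nearby states, or they cannot all be stabilized at a rate larger than $\nu_0$ (Theorem \ref{th:stab}).
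\item A solution of the linearized or the adjoint equations with bounded coefficients which vanishes in a connected open set vanishes in the product of its projections on space and on time (Theorem \ref{th:UCP}). It need not vanish in all of $\Omega$, even if it is the difference of two solutions of \eqref{eq:NSE} (Theorem \ref{th:conf}).
\end{enumerate}

Our weights do not follow the control. Their spatial part is independent of time, so it commutes with the memory integral. If a solution vanishes in two overlapping boxes $U_1\times I_1$ and $U_2\times I_2$, such weights show that it vanishes in $(U_1\cup U_2)\times(I_1\cup I_2)$. The memory is absorbed here by a time weight which decreases away from a time where the solution is known, an idea due to Bukhgeim and Klibanov \cite{BK}. Merging boxes along the moving region gives unique continuation with no condition on the shape of the motion.

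The adjoint state has a parabolic component and a slow component. A global estimate for the Stokes system, used on one short cylinder inside $Q$, bounds the first in terms of the second. Condition \eqref{eq:S} bounds the second up to a compact term. This term is removed by the compactness--uniqueness argument of \cite{BLR}, and a fixed point argument then handles the non-linearity.

\subsection{Organization}
Section \ref{sec:P} contains Carleman estimates for the principal part of the equations. Section \ref{sec:L} treats unique continuation, observability and null controllability for the linearized system. The results on the non-linear system are proved in Section \ref{sec:F}. The solutions which differ only inside a ball are constructed in Appendix \ref{app}.

\section{Principal System}\label{sec:P}
In Section \ref{sec:L}, a change of unknown turns the memory into a lower-order term. The principal part is then the Stokes system, which we study here.

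We write $|\Phi|_1=|\Phi|+|\nabla\Phi|$ and $(\curl\Phi)_{ij}=\partial_i\Phi_j-\partial_j\Phi_i$. The $L^2$ norm is denoted by $\|\cdot\|$, and the norm of $L^2(S\times\R)$ by $\|\cdot\|_S$. Given $\vartheta\in C^\infty(\R^d)$, we use the weight
\[
\phi(x)=\tau e^{\gamma\vartheta(x)} .
\]
``For large parameters'' means for $\gamma\ge\gamma_0$ and $\tau\ge\tau_0(\gamma)$. In this section, $C$ is independent of $\gamma$ and $\tau$.

\subsection{Interior estimates}
The first lemma is a version of the Carleman estimates in \cite{FL,IY}. We include the proof because we need the dependence on the parameters.

\begin{Lemma}\label{lem:scalar}
Let $K$ be a compact set on which $\nabla\vartheta\ne0$, and let $b\in\{0,\frac12\}$. Suppose that $v\in H^1$ and $g_0,g\in L^2$ are supported in $K$, and that $(i\sigma-\Delta)v=g_0+\dv g$ with $\sigma\in\R$. Then, for large parameters and uniformly in $\sigma$,
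\[
\gamma\|\phi^{b+1/2}e^\phi v\|+\|\phi^{b-1/2}e^\phi\nabla v\|\le C\big(\gamma^{-1}\|\phi^{b-1}e^\phi g_0\|+\|\phi^be^\phi g\|\big).
\]
\end{Lemma}

\begin{proof}
Fix a bounded open set $W\supset K$ with $\nabla\vartheta\neq0$ on $\overline W$. First let $g=0$, and let $v\in H^2$ have compact support in $W$. For $V=e^\phi v$ we have $e^\phi g_0=SV+S'V$, where
\[
S=-\Delta-|\nabla\phi|^2,\qquad S'=2\nabla\phi\cdot\nabla+\Delta\phi+i\sigma .
\]
The term $i\sigma$ does not contribute to $2\Re(SV,S'V)$. Integrating by parts and using $\phi''=\gamma^2\phi\,\nabla\vartheta\otimes\nabla\vartheta+\gamma\phi\,\vartheta''$, we get
\begin{align*}
\|e^\phi g_0\|^2&\ge\|SV\|^2+4\int\phi''(\nabla V,\nabla\overline V)+\int\big(4\phi''(\nabla\phi,\nabla\phi)-\Delta^2\phi\big)|V|^2\\
&\ge\|SV\|^2-C\gamma\int\phi|\nabla V|^2+C^{-1}\gamma^4\int\phi^3|V|^2 .
\end{align*}
Testing $SV$ against $\gamma^2\phi V$ gives $\gamma^2\int\phi|\nabla V|^2\le\|SV\|^2+C\gamma^4\int\phi^3|V|^2$. Hence, for large $\gamma$,
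\[
\gamma^2\|\phi^{3/2}e^\phi v\|+\gamma\|\phi^{1/2}e^\phi\nabla v\|\le C\|e^\phi g_0\| .
\]
We apply this to $\phi^{b-1}v$. The commutator is bounded by $C\phi^{b-1}(\gamma|\nabla v|+\gamma^2|v|)$ and is absorbed for large $\tau$. This proves the case $g=0$.

In general, let $v_1\in H^1_0(W)$ solve $(i\sigma-\Delta+\Lambda\gamma^2\phi^2)v_1=\dv g$. We multiply by $\phi^{2b}e^{2\phi}\overline{v_1}$ and take real parts. For a large constant $\Lambda$ depending only on $\vartheta$ and $W$, this gives
\[
\|\phi^be^\phi\nabla v_1\|+\gamma\|\phi^{b+1}e^\phi v_1\|\le C\|\phi^be^\phi g\| .
\]
Let $\chi\in C_c^\infty(W)$ equal $1$ near $K$. Then $(i\sigma-\Delta)(v-\chi v_1)=g_0+\Lambda\gamma^2\phi^2\chi v_1+[\Delta,\chi]v_1$, and the first case applied to $v-\chi v_1$ completes the proof.
\end{proof}

\begin{Lemma}\label{lem:vort}
Let $K$ be as in Lemma \ref{lem:scalar}, let $K'$ be a compact subset of its interior, and let $|c(t)|\le\tau^{4/3}$. Suppose that $\Phi$, $\nabla\Phi$, $\nabla\dv\Phi$ and $G$ belong to $L^2(K\times\R)$, and that
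\[
(\partial_t-\eta\Delta+c(t))\curl\Phi=\curl G
\]
in the interior of $K\times\R$. Then, for large parameters,
\[
\gamma\|e^\phi|\Phi|_1\|_K\le C\|e^\phi(|G|+|\nabla\dv\Phi|)\|_K+C\gamma\|e^\phi|\Phi|_1\|_{K\setminus K'} .
\]
\end{Lemma}

\begin{proof}
Denote the right-hand side by $C\mathcal R$ and put $\omega=\curl\Phi$. Let $\chi$ be a cut-off which is supported in the interior of $K$ and equals $1$ near $K'$. Then
\[
(\partial_t-\eta\Delta)(\chi\omega)=-c\chi\omega+\curl(\chi G)-2\eta\dv(\omega\nabla\chi)+\eta\,\omega\Delta\chi+O(|\nabla\chi||G|).
\]
We take the Fourier transform in $t$, and use Lemma \ref{lem:scalar} with $b=0$ and Plancherel's theorem:
\[
\gamma\|\phi^{1/2}e^\phi\chi\omega\|_K\le C\tau^{4/3}\|\phi^{-1}e^\phi\chi\omega\|_K+C\mathcal R .
\]
The first term on the right is absorbed for large $\tau$, because $4/3<3/2$. Next,
\[
\Delta(\chi\Phi_j)=\sum_i\partial_i(\chi\omega_{ij})+\chi\,\partial_j\dv\Phi+O(|\Phi|_1\chi_{K\setminus K'}).
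\]
Lemma \ref{lem:scalar} with $b=\frac12$ and $\sigma=0$ gives $\gamma\|e^\phi|\chi\Phi|_1\|_K\le C\gamma\|\phi^{1/2}e^\phi\chi\omega\|_K+C\mathcal R\le C\mathcal R$, and the lemma follows.
\end{proof}

\subsection{An estimate up to the boundary}
Let $\Oc_0\Subset\Oc\Subset\Omega$ be balls. By \cite[Lemma 1.1]{FI}, there is a smooth function $\vartheta$ with $\vartheta>0$ in $\Omega$, $\vartheta=0$ on $\Gamma$, and $\nabla\vartheta\ne0$ on $\overline\Omega\setminus\Oc_0$. We extend it smoothly and choose open sets $\Omega\Subset\Omega_1\Subset\Omega_2$ such that $\vartheta\le0$ and $\nabla\vartheta\ne0$ on $\overline{\Omega_2}\setminus\Omega$. As in \cite{FGIP,IPY}, we exploit the fact that the minimum of the weight over $\overline\Omega$ is attained on all of $\Gamma$.

\begin{Proposition}\label{pr:global}
Let $|c(t)|\le\tau^{4/3}$ and $G\in L^2(\Omega\times\R)$, and let $\Phi\in\Xb(\R)$ satisfy $\Phi'+\eta A\Phi+c\Phi=\Pb G$. Then, for large parameters and a constant $C_\gamma$ independent of $\tau$,
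\[
\gamma\|e^\phi|\Phi|_1\|_\Omega\le C\|e^\phi G\|_\Omega+e^{C_\gamma\tau}\|\Phi\|_{\Oc}.
\]
\end{Proposition}

\begin{proof}
Let $q$ be the pressure with mean zero, and put
\[
\mathcal N=\|\Phi\|_{\Xb(\R)}+\|q\|_{L^2(\R;H^1(\Omega))}+\tau^{4/3}\|\Phi\|_\Omega .
\]
Maximal regularity for the Stokes system gives $\mathcal N\le C(\|G\|_\Omega+\tau^{4/3}\|\Phi\|_\Omega)$. Let $\Sigma\subset\Omega$ be the layer of width $\varepsilon=\tau^{-9/10}$ along $\Gamma$. By the Poincar\'e and trace inequalities,
\[
\|\Phi\|_\Sigma\le C\varepsilon\|\nabla\Phi\|_\Sigma\le C\varepsilon^{3/2}\mathcal N,\qquad\text{and}\qquad\tau^{4/3}\varepsilon^{3/2}=\tau^{-1/60}.
\]
In $\Omega\setminus\Sigma$ we have $\phi\ge\tau+C^{-1}\tau^{1/10}$, so that $\tau^{4/3}e^\tau\le e^\phi$. Since $\phi\ge\tau$ in $\Omega$, we obtain for large $\tau$
\begin{equation}\label{eq:N}
e^\tau\mathcal N\le C\big(\|e^\phi G\|_\Omega+\|e^\phi\Phi\|_\Omega\big).
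\end{equation}

Let $\mathcal E$ be an extension operator which is bounded on $L^2$, $H^1$ and $H^2$, and whose values are supported in $\Omega_1$. Put $\widetilde\Phi=\mathcal E\Phi$ and $\widetilde G=(\partial_t-\eta\Delta+c)\widetilde\Phi+\nabla\mathcal Eq$. In $\Omega$ we have $\widetilde G=G$ and $\dv\widetilde\Phi=0$. In $\Omega_2\setminus\Omega$ we have $\phi\le\tau$, so
\[
\|e^\phi(|\widetilde G|+|\nabla\dv\widetilde\Phi|)\|_{\Omega_2\setminus\Omega}\le Ce^\tau\mathcal N .
\]
Lemma \ref{lem:vort}, with $K=\overline{\Omega_2}\setminus\Oc_0$ and $K'=\overline{\Omega_1}\setminus\Oc$, now yields
\[
\gamma\|e^\phi|\Phi|_1\|_\Omega\le C\|e^\phi G\|_\Omega+Ce^\tau\mathcal N+C\gamma\|e^\phi|\Phi|_1\|_{\Oc}.
\]
By interpolation between $L^2(\Oc)$ and $H^2(\Oc)$, the last term is at most $e^\tau\mathcal N+e^{C_\gamma\tau}\|\Phi\|_{\Oc}$. We insert \eqref{eq:N} and absorb $C\|e^\phi\Phi\|_\Omega$ by taking $\gamma$ large.
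\end{proof}

\subsection{Localization in time}
Let $I$ be a bounded interval and $I^\delta$ its $\delta$-neighbourhood. We use the cut-off
\begin{equation}\label{eq:rho}
\rho(t)=\big(e^{-\tau^{4/3}\dist(t,I)}-e^{-\tau^{4/3}\delta}\big)_+ .
\end{equation}
It vanishes outside $I^\delta$, and $\rho\ge\frac12$ on $I$ when $\tau^{4/3}\delta\ge1$. Moreover,
\begin{equation}\label{eq:rho'}
\rho'+c\rho=\rho_1,\qquad |c|\le\tau^{4/3},\qquad|\rho_1|\le\tau^{4/3}e^{-\tau^{4/3}\delta}\chi_{I^\delta}.
\end{equation}
For $t_0\in I$, define
\[
\mathcal M_{t_0}\varphi(x,t)=|\varphi|_1(x,t)+\Big|\int_{t_0}^t|\varphi|_1(x,s)\,ds\Big| .
\]
We have $\rho(t)\le\rho(s)$ for $s$ between $t_0$ and $t$, and $\phi$ does not depend on time. Therefore, for every set $S$,
\begin{equation}\label{eq:mem}
\|e^\phi\rho\,\mathcal M_{t_0}\varphi\|_S\le(1+|I^\delta|)\,\|e^\phi|\rho\varphi|_1\|_S .
\end{equation}

\section{Linearized System}\label{sec:L}
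Put $z=y-\bar y$, $v=z+\eta A(w-\bar w)$ and $L(t)z=B(\bar y(t),z)+B(z,\bar y(t))$. The map $(y-\bar y,w-\bar w)\mapsto(z,v)$ is an isomorphism of $\Ef$ onto $\Vb\times\Hb$. In these variables, \eqref{eq:NSE} becomes
\begin{equation}\label{eq:lin}
\left\{\begin{aligned}
&z'+\eta Az+a(v-z)+Lz=\Pb(\chi_Qu)+F,\\
&v'+\nu_0(v-z)+Lz=\Pb(\chi_Qu)+F,\\
&z(0)=z_0,\qquad v(0)=v_0,
\end{aligned}\right.
\end{equation}
with $F=-B(z,z)$. In this section, $F\in L^2(0,T;\Hb)$ is a given source and $\bar y$ is any field with $\|\bar y\|_{L^\infty(0,T;D(A))}\le R$. The operators $L$ and $L^*$ are bounded from $\Vb$ to $\Hb$ and from $\Hb$ to $\Vb'$, and
\[
L^*\varphi=-\Pb[(\nabla\varphi+\nabla\varphi^\top)\bar y]\qquad\text{for }\varphi\in\Vb .
\]
By the usual energy estimates, \eqref{eq:lin} is well posed in $\Xb(0,T)\times H^1(0,T;\Hb)$.

\subsection{Unique continuation}
The following result is local and needs no boundary condition.

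\begin{Theorem}\label{th:UCP}
Let $Q\subset\R^d\times\R$ be open and connected, with projections $U\subset\R^d$ and $I\subset\R$. Let $\varphi\in L^2_{\rm loc}(I;H^1_{\rm loc}(U))$, and let $\psi,q$ be distributions such that
\[
\varphi_t-\eta\Delta\varphi-\kappa\Delta\psi+\nabla q=g,\qquad\psi_t+\lambda\psi=\varphi,\qquad\dv\varphi=0\qquad\text{in }U\times I,
\]
where $|g|\le C_0|\varphi|_1$. If $\varphi=0$ in $Q$, then $\varphi=0$ in $U\times I$.
\end{Theorem}

\begin{proof}
A \emph{null box} is a subset $U'\times I'$ of $U\times I$ in which $\varphi=0$, where $U'$ is open and connected and $I'$ is an open interval.

\emph{Step 1. Let $U'\times J$ be a null box. If $\varphi=0$ in $U_0\times I'$, where $U_0\subset U'$ is open and non-empty and $I'\supset J$ is an open subinterval of $I$, then $U'\times I'$ is a null box.}

Put $\omega=\curl\varphi$ and $m=\omega-\eta\Delta\curl\psi$. Then
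\[
\omega_t-\eta\Delta\omega=a(\omega-m)+\curl g,\qquad m_t=\nu_0(\omega-m)+\curl g .
\]
The first equation shows that $m=0$ in $U'\times J$. Fix $t_0\in J$. The second equation then gives
\[
m=\curl\int_{t_0}^te^{-\nu_0(t-s)}(\nu_0\varphi+g)\,ds\qquad\text{in }U'\times I' .
\]
Hence $\omega_t-\eta\Delta\omega=\curl G$ in $U'\times I'$, with $|G|\le C\mathcal M_{t_0}\varphi$.

Suppose that $\varphi=0$ in $\{|x-x_0|<r\}\times I'$ and that $\{|x-x_0|\le4r\}\subset U'$. Take
\[
\vartheta=-|x-x_0|^2,\qquad K=\{r/2\le|x-x_0|\le4r\},\qquad K'=\{r\le|x-x_0|\le3r\}.
\]
Let $I''\Subset I'$ be an interval containing $t_0$. Let $\rho$ be the cut-off \eqref{eq:rho} for $I''$, with $\delta$ so small that its support is compact in $I'$. By \eqref{eq:rho'}, Lemma \ref{lem:vort} applies to $\Phi=\rho\varphi$ with source $\rho G+\rho_1\varphi$. By \eqref{eq:mem}, the term $\rho G$ is absorbed once $\gamma$ is fixed large enough. The inner part of $K\setminus K'$ does not contribute. We obtain, with $C$ independent of $\tau$,
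\[
\|e^\phi\rho\varphi\|_K\le C\exp\big(\tau e^{-9\gamma r^2}\big)+C\tau^{4/3}\exp\big(\tau-\tau^{4/3}\delta\big).
\]
For $|x-x_0|<2r$ we have $\phi\ge\tau e^{-4\gamma r^2}$. Letting $\tau\to\infty$, and then $I''\uparrow I'$, we find $\varphi=0$ in $\{|x-x_0|<2r\}\times I'$. Since $U'$ is connected, a chain of balls starting in $U_0$ proves the claim.

\emph{Step 2.} Let two null boxes $U_1\times I_1$ and $U_2\times I_2$ intersect. Then $\varphi=0$ in $(U_1\cap U_2)\times(I_1\cup I_2)$. By Step 1, each $U_i\times(I_1\cup I_2)$ is a null box, and hence so is $(U_1\cup U_2)\times(I_1\cup I_2)$.

Now let $x\in U$ and $t\in I$, and choose points $(x,t')$ and $(x',t)$ in $Q$. They are joined by a finite chain of overlapping boxes contained in $Q$. Merging these boxes one after another gives a null box which contains $(x,t)$.
\end{proof}

\subsection{Observability}
Put $\varpi(t)=e^{-1/t^4}$. We first estimate a solution of the Stokes system whose source contains a memory integral starting from an interior time. The summation in the proof is a telescoping argument in the spirit of \cite{Mi}.

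\begin{Lemma}\label{lem:layer}
Let $\Oc\Subset\Omega$ be a ball and $t_1>0$. Let $\alpha\in L^2(0,2t_1;\Vb)$ satisfy $\alpha'+\eta A\alpha=\Pb G$, where $|G|\le C_0\mathcal M_{t_1}\alpha+|G_1|$ and $G_1\in L^2(\Omega\times(0,2t_1))$. Then
\[
\|\varpi^{3/2}\alpha\|_{L^2(0,t_1;\Hb)}\le C\big(\|\varpi G_1\|_{L^2(\Omega\times(0,2t_1))}+\|\varpi\alpha\|_{L^2(\Oc\times(0,2t_1))}\big),
\]
where $C$ depends only on $\Omega,\Oc,\eta,t_1$ and $C_0$.
\end{Lemma}

\begin{proof}
Denote the bracket by $\Dc_0$. For large $n$, put
\[
\ell_n=(9/8)^n,\qquad\delta_n=\ell_n^{-1/4},\qquad I_n=(\delta_n,2t_1-\delta_n),\qquad E_n=\|\alpha\|_{L^2(I_n;\Hb)}.
\]
We apply Proposition \ref{pr:global} to $\Phi=\rho\alpha\in\Xb(\R)$, where $\rho$ is given by \eqref{eq:rho} with $I=I_n$ and $\delta=\delta_n-\delta_{n+1}$. By \eqref{eq:mem}, the term $C_0\mathcal M_{t_1}\alpha$ is absorbed for a fixed $\gamma$ independent of $n$. Since $\varpi\ge e^{-\ell_{n+1}}$ on $I_{n+1}$, there is a constant $C_1$ such that
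\[
E_n\le e^{C_1\tau}\big(e^{\ell_{n+1}}\Dc_0+e^{-\tau^{4/3}\delta}E_{n+1}\big)
\]
whenever $\tau\ge\tau_0$ and $\tau^{4/3}\delta\ge1$. Choose $\tau=\ell_n/(8C_1)$. Then $\tau^{4/3}\delta$ is a positive multiple of $\ell_n^{13/12}$. Hence $x_n=e^{-5\ell_n/4}E_n$ satisfies $x_n\le\Dc_0+\frac12x_{n+1}$ for $n\ge n_0$, with $n_0$ independent of $\alpha$. The sequence $(x_n)$ is bounded, so $x_n\le2\Dc_0$ for $n\ge n_0$. On $(\delta_n,\delta_{n-1})$ we have $\varpi^{3/2}\le e^{-4\ell_n/3}$. As $4/3>5/4$, summation over $n$ completes the proof.
\end{proof}

For the rest of this section, we assume that
\begin{equation}\label{eq:H}
\text{$Q$ sweeps $\Omega$, and either $Q$ is a moving control region or $\bar y$ is independent of $t$.}
\end{equation}
Let $\mathfrak t_0=\essinf\tq$, and let $t^*$ be the supremum of the times which occur in $Q$. Choose a cylinder $\Oc\times(T_0-2t_1,T_0)\Subset Q$, where $\Oc$ is a ball and $T_0-t_1>t^*-\mathfrak t_0/2$. Then $Q\cap\{t<T_0-t_1\}$ still sweeps $\Omega$. We shall reach the target at time $T_0$.

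After the time reversal $t\mapsto T_0-t$, the adjoint of \eqref{eq:lin} on $(0,T_0)$ is
\begin{equation}\label{eq:adj}
\left\{\begin{aligned}
&\alpha'+\eta A\alpha+L^*\varphi=a\alpha+\nu_0\beta+h,\qquad\varphi:=\alpha+\beta,\\
&\beta'+a\alpha+\nu_0\beta=0 .
\end{aligned}\right.
\end{equation}
For $\alpha(0),\beta(0)\in\Hb$ and $h\in L^2(0,T_0;\Hb)$, Lions' theorem with form domain $\Vb\times\Hb$ gives a unique solution with $\alpha\in L^2(0,T_0;\Vb)\cap H^1(0,T_0;\Vb')$ and $\beta\in H^1(0,T_0;\Hb)$. Let $Q'$ be the time reversal of $Q\cap\{t<T_0\}$. It contains $\Oc\times(0,2t_1)$, and $Q_1:=Q'\cap\{t>t_1\}$ sweeps $\Omega$.

\begin{Proposition}\label{pr:obs}
Under \eqref{eq:H}, every solution of \eqref{eq:adj} satisfies
\[
\|\alpha(T_0)\|+\|\beta(T_0)\|+\|\varpi^{3/2}\varphi\|_{L^2(0,T_0;\Hb)}\le C\big(\|\varpi h\|_{L^2(0,T_0;\Hb)}+\|\varpi\varphi\|_{L^2(Q')}\big).
\]
If $Q$ is a moving control region, then $C$ depends on $\bar y$ only through $R$.
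\end{Proposition}

\begin{proof}
Denote the bracket by $\Dc$ and put $\beta_1=\beta(t_1)$. The second equation of \eqref{eq:adj} gives
\begin{equation}\label{eq:beta}
\beta=e^{-\nu_0(t-t_1)}\beta_1+\Jc\alpha,\qquad\Jc\alpha(t):=-a\int_{t_1}^te^{-\nu_0(t-s)}\alpha(s)\,ds .
\end{equation}

\emph{Step 1: the parabolic component.} Let $\alpha_1$ solve $\alpha_1'+\eta A\alpha_1=-e^{-\nu_0(t-t_1)}L^*\beta_1$ with $\alpha_1(0)=0$. Then $\|\alpha_1\|_{L^2(0,T_0;\Vb)}\le C\|\beta_1\|$. The difference $\alpha_2=\alpha-\alpha_1$ satisfies
\[
\alpha_2'+\eta A\alpha_2=-L^*(\alpha+\Jc\alpha)+a\alpha+\nu_0\beta+h .
\]
The right-hand side has the form $\Pb G$, where $|G|\le C\mathcal M_{t_1}\alpha_2+|G_1|$ and $\|\varpi G_1\|\le C(\Dc+\|\beta_1\|)$.

The second equation of \eqref{eq:adj} can also be written as $\beta'+\lambda\beta=-a\varphi$. We integrate it from $t_1$, and use that $\varpi$ is increasing and is bounded below for $t\ge t_1$. This bounds $\varpi\beta$ in $L^2(\Oc\times(0,2t_1))$ by $C(\Dc+\|\beta_1\|)$. The same bound follows for $\varpi\alpha_2=\varpi(\varphi-\beta-\alpha_1)$. Lemma \ref{lem:layer} and \eqref{eq:beta} therefore give
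\[
\|\varpi^{3/2}\alpha\|_{L^2(0,t_1;\Hb)}+\|\varpi^{3/2}\beta\|_{L^2(0,t_1;\Hb)}\le C(\Dc+\|\beta_1\|).
\]
We now apply the energy estimate for \eqref{eq:adj}, starting from a suitable time in $(t_1/2,t_1)$, and obtain
\begin{multline}\label{eq:apriori}
\|\alpha(T_0)\|+\|\beta(T_0)\|+\|\varpi^{3/2}\varphi\|_{L^2(0,T_0;\Hb)}\\
+\|\alpha\|_{L^2(t_1,T_0;\Vb)}+\|\alpha'\|_{L^2(t_1,T_0;\Vb')}\le C(\Dc+\|\beta_1\|).
\end{multline}

\emph{Step 2: the slow component.} By \eqref{eq:beta},
\begin{equation}\label{eq:b1}
e^{-\nu_0(t-t_1)}\beta_1=\varphi-\alpha-\Jc\alpha .
\end{equation}
We take the norm in $L^2(Q_1)$. Since $Q_1$ sweeps $\Omega$, this gives
\begin{equation}\label{eq:slow}
\|\beta_1\|\le C\big(\Dc+\|\alpha\|_{L^2(t_1,T_0;\Hb)}\big).
\end{equation}

\emph{Step 3: removal of the last term.} It remains to prove that $\|\alpha\|_{L^2(t_1,T_0;\Hb)}\le C\Dc$. If this fails, there are solutions $(\alpha^n,\beta^n)$, with coefficients $\bar y^n$ of norm at most $R$, such that $\|\alpha^n\|_{L^2(t_1,T_0;\Hb)}=1$ and $\Dc^n\to0$. If $Q$ is not a moving control region, we keep $\bar y^n=\bar y$.

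By \eqref{eq:apriori}, \eqref{eq:slow} and the Aubin--Lions lemma, a subsequence has the following properties:
\begin{itemize}
\item $\alpha^n\to\alpha$ strongly in $L^2(t_1,T_0;\Hb)$ and weakly in $L^2(t_1,T_0;\Vb)$;
\item $\beta^n_1\to\beta_1$ weakly in $\Hb$;
\item $\bar y^n\to\bar y$ weakly-$*$ in $L^\infty(0,T_0;D(A))$.
\end{itemize}
By \eqref{eq:b1}, $\varphi^n$ converges strongly in $L^2(t_1,T_0;H^{-1}(\Omega))$. For a test field $\zeta$, the sequence $(\bar y^n\cdot\nabla)\zeta+(\zeta\cdot\nabla)\bar y^n$ converges weakly in $L^2(t_1,T_0;H^1_0(\Omega))$. Hence the limit solves \eqref{eq:adj} on $(t_1,T_0)$ with $h=0$, $\alpha\ne0$, and $\varphi=0$ in $Q_1$. Adding the two equations, we get
\begin{equation}\label{eq:sum}
\varphi'+\eta A\alpha+L^*\varphi=0 .
\end{equation}
Let $U$ be the projection of $Q_1$ on $\Omega$. It has full measure. We claim that $\varphi=0$ in $U\times(t_1,T_0)$. Then \eqref{eq:sum} gives $A\alpha=0$, which contradicts $\alpha\neq0$.

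Suppose first that $Q$ is a moving control region. Then $Q_1$ is connected, because it is open and has non-empty connected sections over $(t_1,T_0)$. Each point of $U$ lies in the base of a box contained in $Q_1$, so \eqref{eq:b1} shows that $\beta_1\in H^1_{\rm loc}(U)$. Consequently $\varphi\in L^2(t_1,T_0;H^1_{\rm loc}(U))$. With $\psi=-\beta/a$ we have $\psi'+\lambda\psi=\varphi$ and $\eta\alpha=\eta\varphi+\kappa\psi$. In view of \eqref{eq:sum}, Theorem \ref{th:UCP} applies with $g=(\nabla\varphi+\nabla\varphi^\top)\bar y$ and proves the claim.

Suppose next that $\bar y$ is independent of $t$. On $\Vb'\times\Hb$, the generator of \eqref{eq:adj} is a perturbation of ${\rm diag}(-\eta A,0)$ with relative bound zero. It therefore generates an analytic semigroup, and $\varphi$ is analytic on $(t_1,T_0)$ with values in $\Hb$. The claim follows again.
\end{proof}

\subsection{Null controllability}
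We return to the original direction of time and put $\varpi_0(t)=\varpi(T_0-t)$.

\begin{Theorem}\label{th:lin}
Assume \eqref{eq:H}. Let $(z_0,v_0)\in\Vb\times\Hb$ and $\varpi_0^{-3/2}F\in L^2(0,T_0;\Hb)$. Then there is a control $u$, linear in $(z_0,v_0,F)$ and zero for $t>T_0$, such that the solution of \eqref{eq:lin} satisfies $z(T_0)=v(T_0)=0$ and
\[
\|u\|_{L^2(Q)}+\|\varpi_0^{-3/4}z\|_{\Xb(0,T_0)}\le C\big(\|z_0\|_{\Vb}+\|v_0\|+\|\varpi_0^{-3/2}F\|_{L^2(0,T_0;\Hb)}\big).
\]
If $Q$ is a moving control region, then $C$ depends on $\bar y$ only through $R$.
\end{Theorem}

\begin{proof}
Let $(\alpha,\beta)$ be a solution of \eqref{eq:adj} with source $h$, written in the original time, and set
\[
\Lambda=(z_0,\alpha(0))+(v_0,\beta(0))+\int_0^{T_0}(F,\varphi)\,dt .
\]
For every control $u$, integration by parts gives
\begin{equation}\label{eq:dual}
(z(T_0),\alpha(T_0))+(v(T_0),\beta(T_0))+\int_0^{T_0}(z,h)\,dt=\Lambda+\int_0^{T_0}(\chi_Qu,\varphi)\,dt .
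\end{equation}
By Proposition \ref{pr:obs}, $\Lambda$ is a bounded linear functional of the pair $(\varpi_0h,\varpi_0\chi_Q\varphi)$ in $L^2\times L^2$. We apply the Riesz theorem in the closure of the set of these pairs. This gives $\hat z$ and $u$, linear in the data, such that $\varpi_0^{-1}\hat z$ and $\varpi_0^{-1}u$ are bounded in $L^2$ by the data, and
\[
\Lambda=\int_0^{T_0}\big[(\hat z,h)-(\chi_Qu,\varphi)\big]\,dt .
\]
We use this control in \eqref{eq:dual}. Since $\alpha(T_0)$, $\beta(T_0)$ and $h$ are arbitrary, we get $z=\hat z$ and $z(T_0)=v(T_0)=0$. In particular,
\begin{equation}\label{eq:vback}
v(t)=-\int_t^{T_0}e^{\nu_0(s-t)}\big(\nu_0z-Lz+\Pb(\chi_Qu)+F\big)\,ds .
\end{equation}

The weight $\varpi_0^{-1}$ is increasing, and $|(\varpi_0^{-\theta})'|\le C\varpi_0^{-1}$ for $0<\theta<1$. Thus \eqref{eq:vback} gives $\varpi_0^{-1}v\in L^2(0,T_0;\Vb')$. The energy estimate for the first equation of \eqref{eq:lin} then gives $\varpi_0^{-7/8}z\in L^2(0,T_0;\Vb)$. By \eqref{eq:vback} again, $\varpi_0^{-7/8}v\in L^2(0,T_0;\Hb)$. Finally, maximal regularity gives $\varpi_0^{-3/4}z\in\Xb(0,T_0)$. At each stage, the norm is bounded by that of the data.
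\end{proof}

\section{Full System}\label{sec:F}
We now take $F=-B(z,z)$ in \eqref{eq:lin}. We begin with the obstruction. When $Q$ is extended $T$-periodically in time, $\tq$ and \eqref{eq:S} refer to one period.

\begin{Lemma}\label{lem:nec}
The open set $Q$ sweeps $\Omega$ in each of the following cases.
\begin{itemize}
\item[(a)] For $z_0=0$ and every small $v_0\in\Hb$, some $u\in L^2(Q)$ gives a solution with $z\in\Xb(0,T)$ and $v(T)=0$.
\item[(b)] The set $Q$ is $T$-periodic, $\bar y\in L^\infty(0,\infty;D(A))$ and $\nu>\nu_0$. For $z_0=0$ and every small $v_0\in\Hb$, some $u$ with $e^{\nu t}u\in L^2(Q)$ gives a solution with $e^{\nu t}z\in\Xb(0,\infty)$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $I=(0,T)$ and $\nu=0$ in case (a), and let $I=(0,\infty)$ in case (b). In case (b), the first equation of \eqref{eq:lin} shows that $e^{\nu t}v\in L^2(I;\Hb)$. In both cases, the second equation therefore gives
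\[
-v_0=\Pb\int_Ie^{\nu_0t}\chi_Qu\,dt+\int_Ie^{\nu_0t}\Big(\nu_0z-\Pb\dv(\bar y\otimes z+z\otimes\bar y+z\otimes z)\Big)dt .
\]
Since $H^2(\Omega)$ is an algebra and $\Pb$ is bounded on $H^1(\Omega)$, the last integral belongs to $H^1(\Omega)$. Hence the bounded linear map
\[
(\tilde u,\zeta)\mapsto\Pb\int_Ie^{(\nu_0-\nu)t}\chi_Q\tilde u\,dt+\zeta
\]
from $L^2(Q)\times(\Hb\cap H^1(\Omega))$ to $\Hb$ is onto. By the open mapping theorem and duality,
\[
\|\beta\|^2\le C\int_\Omega\tq|\beta|^2dx+C\|\beta\|^2_{H^1(\Omega)'}\qquad\text{for all }\beta\in\Hb .
\]
Let $\theta\in C_c^\infty(\Omega)$ and $\beta_n=(\mathbf e_2\partial_1-\mathbf e_1\partial_2)(n^{-1}\theta\sin nx_1)\in\Hb$. Then $\beta_n\to0$ in $H^1(\Omega)'$, while $|\beta_n|^2\to\theta^2/2$ weakly-$*$ in $L^\infty(\Omega)$. In the limit, $\int\theta^2\le C\int\tq\theta^2$ for every $\theta$. Thus $\tq\ge1/C$ almost everywhere.
\end{proof}

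We can now prove the main result.

\begin{Theorem}\label{th:main}
Let $(\bar y,\bar w)$ be a trajectory on $(0,T)$. Let $Q$ be a moving control region or, if $\bar y$ is independent of time, any open subset of $\Omega\times(0,T)$. Then \eqref{eq:NSE} is locally exactly controllable to $(\bar y,\bar w)$ if and only if
\[
\essinf_{x\in\Omega}\int_0^T\chi_Q(x,t)\,dt>0 .
\]
In that case there are $\delta,M>0$ such that, whenever $\varepsilon:=\|(y_0-\bar y(0),w_0-\bar w(0))\|_{\Ef}\le\delta$, the control can be chosen with
\[
\|u\|_{L^2(Q)}+\|y-\bar y\|_{\Xb(0,T)}\le M\varepsilon .
\]
For a moving control region, $\delta$ and $M$ depend on the trajectory only through a bound for $\|\bar y\|_{L^\infty(0,T;D(A))}$.
\end{Theorem}

\begin{proof}
Necessity is Lemma \ref{lem:nec}(a). For sufficiency, let $\mathcal F$ be the Banach space with norm $\|F\|_{\mathcal F}=\|\varpi_0^{-3/2}F\|_{L^2(0,T_0;\Hb)}$. For $F\in\mathcal F$, let $z_F$ be the controlled solution of Theorem \ref{th:lin}, and put $\mathbb S(F)=-B(z_F,z_F)$. We have $\varpi_0^{-3/2}B(z,z)=B(\varpi_0^{-3/4}z,\varpi_0^{-3/4}z)$. Hence \eqref{eq:bil} and the linearity of the control give
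\begin{align*}
\|\mathbb S(F)\|_{\mathcal F}&\le C(\varepsilon+\|F\|_{\mathcal F})^2,\\
\|\mathbb S(F_1)-\mathbb S(F_2)\|_{\mathcal F}&\le C(\varepsilon+\|F_1\|_{\mathcal F}+\|F_2\|_{\mathcal F})\|F_1-F_2\|_{\mathcal F}.
\end{align*}
For small $\varepsilon$, the map $\mathbb S$ is a contraction of the ball $\{\|F\|_{\mathcal F}\le\varepsilon\}$. Its fixed point gives a strong solution with $z(T_0)=v(T_0)=0$ and the stated bound. We extend $z$, $v$ and $u$ by zero to $(T_0,T)$.
\end{proof}

The smallness of the initial deviation can be traded for speed. Let $Q^{(n)}\subset\Omega\times(0,2T)$ be obtained by running through $Q$ exactly $n$ times during $(0,T)$, and once more during $(T,2T)$. That is, $\chi_{Q^{(n)}}(x,t)$ equals $\chi_Q(x,nt\bmod T)$ for $t<T$, and $\chi_Q(x,t-T)$ for $t>T$.

\begin{Theorem}\label{th:large}
Let $Q$ be a moving control region which sweeps $\Omega$, and let $(\bar y,\bar w)$ be a trajectory on $(0,2T)$. For every $(y_0,w_0)\in\Ef$ there is $n_0$ with the following property. For each $n\ge n_0$, some $u\in L^2(Q^{(n)})$ gives a strong solution on $(0,2T)$ with $y(2T)=\bar y(2T)$ and $w(2T)=\bar w(2T)$.
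\end{Theorem}

\begin{proof}
Choose $z^*\in\Xb(0,T)$ with $z^*(0)=z_0$ and $z^*(T)=0$. By adding a function $\theta(t)\zeta$, with $\theta\in C_c^\infty(0,T)$ and $\zeta\in D(A)$, we arrange that $w_0-\bar w(0)+\int_0^Te^{\lambda t}z^*dt=0$. The corresponding $v^*$ then vanishes at $T$. The pair $(z^*,v^*)$ solves the non-linear system with some control $u^*\in L^2(0,T;\Hb)$ acting in all of $\Omega$. On $(0,T)$ we take
\[
u_n=\frac{T}{\tq}\chi_{Q^{(n)}}u^*,\qquad\text{and put}\qquad E_n(t)=\int_0^t\Pb(u_n-u^*)\,ds .
\]
Let $\zeta_n'+\eta A\zeta_n=E_n'$ with $\zeta_n(0)=0$. Then $(\zeta_n)$ is bounded in $\Xb(0,T)$. We claim that
\begin{equation}\label{eq:avg}
\|E_n\|_{L^\infty(0,T;\Hb)}+\|\zeta_n\|_{L^\infty(0,T;\Vb)}\to0 .
\end{equation}
Both norms are at most $C\|u^*\|_{L^2(0,T;\Hb)}$, so by density it suffices to treat $u^*\in C^1([0,T];\Hb)$. The function $T\chi_{Q^{(n)}}/\tq-1$ is bounded, and is $T/n$-periodic in time with mean zero. Integration by parts gives $E_n\to0$ in $L^\infty(0,T;\Hb)$. It follows that
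\[
\zeta_n(t)=E_n(t)-\eta\int_0^tAe^{-\eta(t-s)A}E_n(s)\,ds
\]
tends to zero in $L^\infty(0,T;\Vb')$. As $E_n'$ is bounded in $L^\infty(0,T;\Hb)$, the sequence $\zeta_n$ is bounded in $L^\infty(0,T;D(A^{3/4}))$. Interpolation proves \eqref{eq:avg}.

We look for the solution with control $u_n$ in the form $(z^*+\zeta_n+r,\ v^*+E_n+r_1)$. Let $\widetilde L$ be the operator $L$ with $\bar y+z^*$ in place of $\bar y$. Then $(r,r_1)$ has zero initial data and must solve
\begin{align*}
r'+\eta Ar+a(r_1-r)+\widetilde Lr&=a(\zeta_n-E_n)-\widetilde L\zeta_n-B(\zeta_n+r,\zeta_n+r),\\
r_1'+\nu_0(r_1-r)+\widetilde Lr&=\nu_0(\zeta_n-E_n)-\widetilde L\zeta_n-B(\zeta_n+r,\zeta_n+r).
\end{align*}
The linear system on the left is well posed in $\Xb(0,T)\times H^1(0,T;\Hb)$, because $\|\widetilde L(t)\|_{\Vb\to\Hb}$ is square integrable. By \eqref{eq:bil} and \eqref{eq:avg}, each right-hand side consists of a term tending to zero in $L^2(0,T;\Hb)$, a linear term in $r$ whose norm tends to zero, and $-B(r,r)$. For large $n$, the Banach fixed point theorem gives a solution $(r,r_1)$, and this solution tends to zero as $n\to\infty$. Thus $(z(T),v(T))\to0$ in $\Vb\times\Hb$, and we conclude by Theorem \ref{th:main} on $(T,2T)$.
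\end{proof}

Finally, we return to the decay rate $\nu_0$ of \cite{ABM}. Write $Y=(y-\bar y,w-\bar w)$.

\begin{Theorem}\label{th:stab}
Let $Q$ be the $T$-periodic extension of a moving control region. Let $(\bar y,\bar w)$ be a trajectory on every bounded interval, with $\bar y\in L^\infty(0,\infty;D(A))$. The following statements are equivalent.
\begin{itemize}
\item[(a)] The set $Q$ sweeps $\Omega$.
\item[(b)] For some $\nu>\lambda+\kappa/\eta$, every small $Y(0)\in\Ef$ admits a control and a strong solution with $e^{\nu t}u\in L^2(Q)$ and $e^{\nu t}(y-\bar y)\in\Xb(0,\infty)$.
\item[(c)] There are $M>0$ and uniformly bounded linear operators $K_n:\Ef\to L^2(\Omega\times I_n)$, where $I_n=(nT,(n+1)T)$, with the following property. For small $Y(0)$, the system closed by the feedback $u|_{I_n}=K_nY(nT)$ has a global strong solution, and
\[
\sup_{t\in I_n}\|Y(t)\|_{\Ef}+\|y-\bar y\|_{\Xb(I_n)}\le\big(M\|Y(0)\|_{\Ef}\big)^{2^n}\qquad\text{for all }n\ge0 .
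\]
\end{itemize}
\end{Theorem}

\begin{proof}
Clearly (c) implies (b), and (b) implies (a) by Lemma \ref{lem:nec}(b). Assume (a). Let $K_n$ be the control map of Theorem \ref{th:lin} on $I_n$, with $F=0$. These maps are uniformly bounded. With this control, the solution of the linearized system on $I_n$ has norm at most $C\|Y(nT)\|_{\Ef}$ and vanishes at $(n+1)T$. If $Y(nT)$ is small, \eqref{eq:bil} and the Banach fixed point theorem give a solution of the non-linear system with the same control. The two solutions differ by at most $C\|Y(nT)\|_{\Ef}^2$ in $\Xb(I_n)\times H^1(I_n;\Hb)$. Hence $\|Y((n+1)T)\|_{\Ef}\le M\|Y(nT)\|_{\Ef}^2$ with $M$ independent of $n$, and (c) follows by induction.
\end{proof}

\begin{Remark}
The initial condition in \cite{ABM} is $w_0=0$. Let $Q$ be a moving control region which sweeps $\Omega$. If $y_\infty$ and $y_0-y_\infty$ are small, as assumed there, then Theorem \ref{th:main} brings the fluid to $y_\infty$ in finite time. Theorem \ref{th:large} does so without either smallness assumption. The necessity of \eqref{eq:S}, on the other hand, uses perturbations of the initial memory. We do not claim that this exact condition is necessary when only the velocity is perturbed. We also leave open whether the connectedness assumption can be dropped for non-stationary trajectories.
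\end{Remark}

\appendix
\section{Optimality of the Unique Continuation}\label{app}
Theorem \ref{th:UCP} applies to the difference of two solutions of \eqref{eq:NSE} which have the same right-hand side and are bounded together with their spatial gradients. If $\kappa=0$, two such solutions which agree in $\Oc\times(0,T)$ agree in $\Omega\times(0,T)$; see \cite{FL} or Lemma \ref{lem:layer}. With memory, this is false.

\begin{Theorem}\label{th:conf}
Let $\mathcal B\Subset\Omega$ be a ball, and let $T,\varepsilon>0$ and $m_0\in\mathbb N$. There are a force $f$ and two strong solutions $y^\pm$ of \eqref{eq:NSE}, with $u=0$ and $w_0=0$, such that $y^+(0)\ne y^-(0)$, while $f$, $y^+$ and $y^-$ vanish in $(\Omega\setminus\mathcal B)\times[0,T]$. Their norms in $C^{m_0}(\overline\Omega\times[0,T])$ are less than $\varepsilon$.
\end{Theorem}

Because of the memory, a wave of frequency $\xi$ is damped on $[0,T]$ only by a factor of order $\xi^{-2}$. We place such waves on shells accumulating at $\partial\mathcal B$, and use their interactions to cancel every error. Cancelling a stress by products of fast waves is the mechanism of convex integration \cite{DS}. Here it is used within a contraction argument.

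\subsection{A localized parametrix}
We work in $\R^d\times[0,T]$, and put
\[
\Hc z=z_t-\eta\Delta z-\kappa\int_0^te^{-\lambda(t-s)}\Delta z(s)\,ds,\qquad b\odot z=b\otimes z+z\otimes b .
\]
Fix $m=m_0+5$. For $s\in\R$, let
\[
\|g\|_{(s)}^2=\sum_{i\le m}\|\partial_t^ig\|^2_{L^2(0,T;H^{s+2m-2i}(\R^d))}.
\]
The norm $\|\cdot\|_{(0)}$ is an algebra norm up to a constant, and it controls the $C^{m_0+2}$ norm. Below, $c$ denotes exponents which depend only on $m$ and $d$.

The fundamental solution $\Ks$ of $\Hc$ has spatial Fourier transform $k_{|\zeta|^2}(t)$, where
\[
k_\sigma''+(\lambda+\eta\sigma)k_\sigma'+\eta\nu_0\sigma k_\sigma=0,\qquad k_\sigma(0)=1,\quad k_\sigma'(0)=-\eta\sigma .
\]
For large complex $\sigma$, the characteristic roots are $-\nu_0+O(\sigma^{-1})$ and $a-\eta\sigma+O(\sigma^{-1})$. Hence, uniformly for $t\in[0,T]$,
\begin{equation}\label{eq:k}
k_\sigma(t)=(1+O(\sigma^{-1}))e^{(a-\eta\sigma)t}-\frac{a}{\eta\sigma}e^{-\nu_0t}+O(\sigma^{-2}).
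\end{equation}
Let $\sigma$ be large and positive. If $e^{-\eta\sigma t}\ge\sigma^{-1/2}$, then $k_\sigma(t)\ge\frac12\sigma^{-1/2}$. Otherwise $e^{-4\eta\sigma t}\le\sigma^{-2}$, and so $k_{4\sigma}(t)\le-(C\sigma)^{-1}$. Thus
\begin{equation}\label{eq:low}
k_\sigma^2+k_{4\sigma}^2\ge C^{-1}\sigma^{-2}\qquad\text{on }[0,T].
\end{equation}

The function $k_\sigma(t)$ is entire in $\sigma$, and $|\partial_t^ik_\sigma|\le C(1+|\sigma|)^i$ for $\Re\sigma\ge-1$. By Cauchy's estimates, $\partial_t^ik_{|\zeta|^2}$ is a symbol of order $2i$. Therefore $\Ks$ is smooth for $x\ne0$, is rapidly decreasing, and satisfies $|\partial_t^i\nabla^n\Ks|\le C|x|^{-d-2i-n}$; see \cite[Chapter VI, \S4]{St}. For $0<\ell\le1$, let $\Ks_\ell=\Theta(x/\ell)\Ks$, where $\Theta$ is a radial cut-off supported in the unit ball and equal to $1$ near $0$. Then $\Ks_\ell(0)$ is the Dirac mass. Since $\Hc\Ks=0$, we have for all $i,n\ge0$
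\begin{equation}\label{eq:Kl}
|\partial_t^i(\widehat{\Ks_\ell}-\widehat{\Ks})|+|\partial_t^i\widehat{\Hc\Ks_\ell}|\le C_{i,n}\,\ell^{-3-2i-n}(1+|\zeta|)^{-n}.
\end{equation}

Let $N$ be an integer, to be chosen later. Let $\jmath$ be a radial test function on the unit ball with $\widehat\jmath(\zeta)=1+O(|\zeta|^N)$, and put $\jmath_\ell=\ell^{-d}\jmath(\cdot/\ell)$.

\begin{Lemma}\label{lem:par}
To each symmetric tensor field $g$ one can associate, linearly, a divergence-free field $\psi$ with $\psi(0)=0$, a scalar $q$ and a symmetric tensor field $r$. They are supported within distance $2\ell$ of the spatial support of $g$, and
\begin{gather*}
\Hc\psi+\nabla q=\dv(g+r),\\
\|\psi\|_{(0)}+\|q\|_{(0)}\le C\ell^{-c}\|g\|_{(0)},\qquad\|r\|_{(0)}\le C\ell^{-N-c}\|g\|_{(-N)}.
\end{gather*}
\end{Lemma}

\begin{proof}
Let $\mathsf E$ be the fundamental solution of $-\Delta$. By the mean value property, $\mathsf E_\ell=\mathsf E-\mathsf E*\jmath_\ell$ is supported in $\{|x|\le\ell\}$. Put
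\[
q=-\dv\dv(\mathsf E_\ell*g),\qquad\tilde g=g-\jmath_\ell*g-q\,{\rm Id}.
\]
These are given by Fourier multipliers bounded uniformly in $\ell$, and $\dv\dv\tilde g=0$. With $\star$ denoting convolution in space and time, let
\[
\psi=\Ks_\ell\star\dv\tilde g,\qquad r=(\Hc\Ks_\ell)\star\tilde g-\jmath_\ell*g .
\]
The equation and the support properties follow at once, and the bound for $r$ follows from \eqref{eq:Kl}. By \eqref{eq:k}, $\|k_\sigma\|_{L^1(0,T)}\le C(1+\sigma)^{-1}$ for $\sigma\ge0$. So convolution with $\Ks$ gains two space derivatives, in $L^2$ in time. Estimating the time derivatives from the equation, we get $\|\Ks\star h\|_{(s+2)}\le C\|h\|_{(s)}$. Together with \eqref{eq:Kl}, this bounds $\psi$.
\end{proof}

\subsection{Proof of Theorem \ref{th:conf}}
It suffices to find divergence-free fields $b,z$ and a scalar $q$, supported in $\overline{\mathcal B}$ and arbitrarily small in $\|\cdot\|_{(0)}$, such that $z(0)\ne0$ and
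\begin{equation}\label{eq:goal}
\Hc z+\dv(b\odot z)+\nabla q=0 .
\end{equation}
We then take $y^\pm=b\pm z/2$ and $f=\Hc y^-+(y^-\cdot\nabla)y^-$.

\emph{Step 1: shells and frequencies.} Let $\mathsf d(x)$ be the distance from $x\in\mathcal B$ to $\partial\mathcal B$, divided by the radius. Let $(\theta_j)_{j\ge0}$ be a smooth partition of unity on $\mathcal B$, with $\theta_0=1$ near the centre, $|\nabla^n\theta_j|\le C_n2^{jn}$, and
\[
{\rm supp}\,\theta_j\subset S_j:=\{2^{-j-1}\le\mathsf d\le2^{-j+1}\}.
\]
Put $\chi_j=\sum_{|i-j|\le2}\theta_i$, $\xi_j=16^j\xi_0$ and $\ell_j=\xi_j^{-1/4}$, where $\xi_0$ is large. Then $\chi_j=1$ within distance $3\ell_j$ of $S_j$. Every object with index $j$ below is supported in $\{2^{-j-4}\le\mathsf d\le2^{-j+4}\}$, so only indices differing by at most $8$ interact. The constants $C$ are independent of $j$ and $\xi_0$.

We say that a function $\mathsf a$ is \emph{slow of size $M$} at level $j$ if $\|\nabla^n\mathsf a\|_{(0)}\le C_nM\xi_j^{c+n/2}$ for all $n$. Products of slow functions are slow, and their sizes multiply. If $C^{-1}\xi_j\le|\zeta_0|\le C\xi_j$, then
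\begin{equation}\label{eq:osc}
\|\mathsf a\,e^{i\zeta_0\cdot x}\|_{(-n)}\le C_nM\xi_j^{c-n/2}\qquad\text{for all }n\ge0 .
\end{equation}
This is seen by splitting the Fourier integral at $|\zeta|=|\zeta_0|/2$.

Choose orthonormal pairs $(n_i,e_i)$, $1\le i\le d(d+1)/2$, such that no two of the $n_i$ are parallel and the $e_i\otimes e_i$ form a basis of the symmetric matrices. Let $\pi_i$ be the coordinate functionals of this basis. The operator $D_i=e_i(n_i\cdot\nabla)-n_i(e_i\cdot\nabla)$ maps scalars to divergence-free fields. In the sums below, $\xi$ runs over $\{\xi_j,2\xi_j\}$.

\emph{Step 2: the waves.} Define
\[
\Psi_j(t)=-\epsilon_j\sum_{i,\xi}\Ks_{\ell_j}(t)*D_i\big(\xi^{-3}\chi_j\sin(\xi n_i\cdot x)\big),\qquad z_j=\Delta\Psi_j,\qquad z^0=\sum_jz_j .
\]
The fields $\Psi_j$ and $z_j$ are finite sums of the exponentials $e^{\pm i\xi n_i\cdot x}$, with slow amplitudes of size $\epsilon_j$. In particular, $\|z_j\|_{(0)}\le C\epsilon_j\xi_j^{c_0}$ for some $c_0=c_0(m,d)$. We fix $\epsilon_j=\xi_j^{-c_0-1}$. Within distance $\ell_j$ of $S_j$, we have exactly
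\begin{equation}\label{eq:exact}
z_j=\epsilon_j\sum_{i,\xi}\gamma_\xi(t)\cos(\xi n_i\cdot x)\,e_i,
\end{equation}
where $\gamma_\xi$ is the value of the radial function $\widehat{\Ks_{\ell_j}}$ at $|\zeta|=\xi$. By \eqref{eq:low} and \eqref{eq:Kl}, $\gamma_{\xi_j}^2+\gamma_{2\xi_j}^2\ge C^{-1}\xi_j^{-4}$.

Since $\dv\Psi_j=0$, we have $\Hc z_j=\dv R_j$ with $R_j=\Hc(\nabla\Psi_j+\nabla\Psi_j^\top)$. By \eqref{eq:Kl} and \eqref{eq:osc},
\begin{equation}\label{eq:R}
\|R_j\|_{(0)}\le C_n\xi_j^{c-n/4}\qquad\text{for all }n .
\end{equation}

\emph{Step 3: cancelling a stress.} Let $F_j$ be a symmetric tensor field supported in $S_j$, and let $F_j^\flat=\jmath_{\xi_j^{-1/2}}*F_j$. Then $F_j^\flat$ is slow of size $\|F_j\|_{(0)}$, and $\|F_j-F_j^\flat\|_{(-N)}\le C\xi_j^{-N/2}\|F_j\|_{(0)}$. Set
\[
b_j=\sum_{i,\xi}D_i\big(\xi^{-1}\mathsf a_{i,\xi}\sin(\xi n_i\cdot x)\big),\qquad\mathsf a_{i,\xi}=\frac{\gamma_\xi\,\pi_i(F_j^\flat)}{\epsilon_j(\gamma_{\xi_j}^2+\gamma_{2\xi_j}^2)} .
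\]
We expand $b_j\odot z^0$ in exponentials with slow amplitudes. A product of two waves with different pairs $(i,\xi)$ has only frequencies comparable to $\xi_j$. For equal pairs, we use \eqref{eq:exact}. The non-oscillating part is
\[
\epsilon_j\sum_{i,\xi}\gamma_\xi\mathsf a_{i,\xi}\,e_i\otimes e_i=F_j^\flat,
\]
and the remaining terms have frequencies $\pm2\xi n_i$. By \eqref{eq:osc}, the tensor $g_j=F_j-b_j\odot z^0$ satisfies
\[
\|g_j\|_{(0)}\le C\xi_j^c\|F_j\|_{(0)},\qquad\|g_j\|_{(-N)}\le C\xi_j^{c-N/2}\|F_j\|_{(0)} .
\]
Lemma \ref{lem:par}, with $g=g_j$ and $\ell=\ell_j$, gives $\psi_j,q_j,r_j$. They are linear in $F_j$ and satisfy
\begin{gather}
\Hc\psi_j+\dv(b_j\odot z^0)+\nabla q_j=\dv(F_j+r_j),\label{eq:one}\\
\|b_j\|_{(0)}+\|\psi_j\|_{(0)}+\|q_j\|_{(0)}\le C\xi_j^c\|F_j\|_{(0)},\qquad\|r_j\|_{(0)}\le C\xi_j^{c-N/4}\|F_j\|_{(0)}.\label{eq:two}
\end{gather}

\emph{Step 4: the fixed point.} Fix one exponent $c$, independent of $N$, for which \eqref{eq:two} holds and $\|\theta_j\|_{(0)}\le C\xi_j^c$. Take $P=3c+1$ and $N\ge8c+4$. Consider the Banach space of sequences $(F_j)$ as in Step 3, with norm $\sup_j\xi_j^P\|F_j\|_{(0)}$. Put $b=\sum b_j$, $\psi=\sum\psi_j$ and $q=\sum q_j$, and define
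\[
\mathbb T(F)_j=-\theta_j\Big(\sum_l(R_l+r_l)+b\odot\psi\Big).
\]
On the unit ball, \eqref{eq:R} and \eqref{eq:two} give
\[
\|\mathbb T(F)_j\|_{(0)}\le C\big(\xi_j^{-P-1}+\xi_j^{2c-N/4-P}+\xi_j^{3c-2P}\big)\le C\xi_0^{-1}\xi_j^{-P}.
\]
In the same way, the Lipschitz constant of $\mathbb T$ on the unit ball is at most $C\xi_0^{-1}$. For large $\xi_0$, the map $\mathbb T$ therefore has a fixed point. Summing over $j$, we get
\[
\sum_j(F_j+R_j+r_j)+b\odot\psi=0 .
\]
By \eqref{eq:one}, the field $z=z^0+\psi$ solves \eqref{eq:goal}. All the series converge in $\|\cdot\|_{(0)}$, and the norms of $b$, $z$ and $q$ are at most $C\xi_0^{-1}$. Finally, $z(0)=z^0(0)$. Near the centre of $\mathcal B$ we have $\chi_j=1$ for $j\le2$ and $\chi_j=0$ for $j>2$, so $z(0)$ is a non-zero trigonometric polynomial there. \qed

\end{document}
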